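# The Optimal Projection Dimension for Multi-Group Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When $G$ normal groups share a covariance matrix, projection onto Fisher's $G-1$ directions loses nothing. When the covariance matrices differ, there is in general no exact reduction. A recent proposal uses $G(G-1)$ directions, which raises two questions: what can a projection guarantee, and how many directions does it need?

We show that the order of the required dimension is $G\log G$. For arbitrary means, covariances and priors, a polynomial-time algorithm finds $\mathcal O(\varepsilon^{-2}\eta^{-2}G\log G)$ directions on which quadratic discriminant analysis is within $\varepsilon$ of the full-dimensional Bayes error of a nearby model. That model has the true means and priors, and its covariances are within a factor $1\pm\eta$ of the true ones. The dependence on both $G$ and $\eta$ is optimal. As a consequence, $\mathcal O(\varepsilon^{-4}G\log^3G)$ directions match every rule that requires the true group to win all of its linear one-versus-one comparisons, although such a rule may use $\binom G2$ directions. The projection can be learned from a sample whose size is linear in the number of variables.

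## 1 Introduction

Linear discriminant analysis owes much of its appeal to dimension reduction. For $G$ normal groups with a common covariance matrix, the Bayes rule depends on at most $G-1$ linear features, however many variables are measured (Fisher, 1936; Rao, 1948). Quadratic discriminant analysis (QDA) has no such property. Its linear sufficient statistics were characterized by Peters, Redner and Decell (1978), and generically they have full dimension.

There is accordingly a long literature on approximate reductions. Anderson and Bahadur (1962) found the admissible linear rules for two groups, and Guseman, Peters and Walker (1975) studied the minimization of the error over projections of a given dimension. Later proposals use second moments, separation criteria or likelihoods (Cook and Weisberg, 1991; Zhu and Hastie, 2003; Loog and Duin, 2004; Hofmeyr, Kamper and Melonas, 2020). Wu and Hao (2022) and Chen and Kortje (2024) treat two groups. In clustering, Anderson et al. (2024) find low-dimensional projections that keep at least one pair of components apart, for well-separated mixtures that are centered or have a common covariance.

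Our starting point is the MGQDA method of Wang and Wang (2026), which extends the two-group method of Gaynanova and Wang (2019). It computes one Fisher basis for each covariance matrix and applies QDA to the resulting $G(G-1)$ features. Its theory shows that the sample rule converges to the population rule on those features, but does not bound the error of that population rule. Treating the pairs of groups separately also costs order $G^2$ features. We know of no earlier result that determines the necessary dimension as a function of $G$ for unrestricted covariances.

This paper determines it. The benchmark is the Bayes error that remains after the least favorable change of the covariances by a factor $1\pm\eta$. We prove that order $\eta^{-2}G\log G$ features are sufficient to approach this benchmark, and necessary in the worst case. No sparsity, separation or eigenvalue condition is imposed. The proof uses three existing ideas: the entropy increment argument familiar from regularity lemmas (Tao, 2006), the effective-resistance clustering of Alev, Anari, Lau and Oveis Gharan (2018), and the triangular coupling behind the transportation inequality of Talagrand (1996).

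Section 2 defines the benchmark and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm of a vector and the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. We write $\mathsf H$, $\mathsf I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, Kullback–Leibler divergence and total variation distance. Logarithms are natural. The constants $C_0,C_1$ and those hidden in $\mathcal O(\cdot)$ are absolute.

## 2 Methodology

Let $(X,Y)$ take values in $\mathbb R^p\times\{1,\dots,G\}$, where $G\ge2$. A *model* specifies $P(Y=g)=\pi_g>0$ and $(X\mid Y=g)\sim\mathcal N(\mu_g,\Sigma_g)$ with $\Sigma_g\succ0$. The error of a rule $h$ is $R(h)=P\{h(X)\ne Y\}$. Throughout, $\eta,\varepsilon,\delta\in(0,1/2]$.

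### 2.1 Background and Motivation

For $B\in\mathbb R^{p\times d}$ of full column rank, the projected QDA rule is

$$
h_B(x)=\arg\min_g\Big\{(x-\mu_g)^\top B(B^\top\Sigma_gB)^{-1}B^\top(x-\mu_g)+\log|B^\top\Sigma_gB|-2\log\pi_g\Big\}.\tag{1}
$$

It has the smallest error among all rules, randomized or not, that depend on $X$ only through $B^\top X$. For $d=0$ it returns the most probable group.

No dimension that is free of $p$ can approach the exact Bayes error. For equally likely groups $\mathcal N(0,I_p)$ and $\mathcal N\{0,(1+p^{-1/4})I_p\}$, the Bayes error tends to zero, while every projection of dimension $o(\sqrt p)$ has error tending to $1/2$. The signal in this example is erased by a vanishing relative change in the covariances. This suggests a benchmark in the spirit of least favorable distributions (Huber, 1965).

An *$\eta$-perturbation* of the model is a model with the same priors and means, and with covariances satisfying

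$$
(1-\eta)\Sigma_g\preceq\widetilde\Sigma_g\preceq(1+\eta)\Sigma_g,\qquad g=1,\dots,G.\tag{2}
$$

Let $R^*_\eta$ be the supremum of the Bayes error over all $\eta$-perturbations. The Bayes rule in this definition knows the perturbation and uses all $p$ variables. The quantity $R^*_\eta$ is affine invariant, and it limits what any projection can achieve.

**Proposition 2.1.** *Every $B$ with $d$ columns satisfies $R(h_B)\ge R^*_\eta-\eta\sqrt d/2$.*

We seek a converse: a projection of small dimension whose error is at most $R^*_\eta+\varepsilon$.

### 2.2 Proposed Method

The method adds directions one at a time. Given the current basis $B\in\mathbb R^{p\times d}$, complete it to an invertible matrix $(B,B')$, and put $Z=B^\top X$ and $U=B'^\top X$.

Draw a label $Y'$ from the posterior law of $Y$ given $Z$, conditionally independently of $(X,Y)$ given $Z$. The matrix $A_{gl}=P(Y=g,Y'=l)$ is symmetric, and it records which groups the current features confuse. Let $\widehat A$ be the symmetrized table of relative frequencies in $N$ simulated copies of $(Y,Y')$. For a set of groups $J$ and vectors $x=(x_g)_{g\in J}$ in a Hilbert space, define

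$$
\mathcal E_J(x)=\sum_{g,l\in J}A_{gl}\|x_g-x_l\|^2,\qquad
\widehat{\mathcal E}_J(x)=\sum_{g,l\in J}\widehat A_{gl}\|x_g-x_l\|^2 .
$$

We write $\widehat{\mathcal E}_J(x,y)$ for the associated bilinear form.

The next result is a version of Theorem 3 of Alev et al. (2018). We include a proof along their lines, with $\varepsilon^{-2}$ in place of their $\varepsilon^{-3}$.

**Proposition 2.2.** *Let $\rho=4\cdot10^4\,G/\varepsilon^2$. In polynomial time one can partition the groups into blocks so that*

$$
\sum_{g,l\text{ in different blocks}}\widehat A_{gl}\le\varepsilon/2,\tag{3}
$$

*and, for every block $J$ and every $x$,*

$$
\max_{g,l\in J}\|x_g-x_l\|^2\le\rho\,\widehat{\mathcal E}_J(x).\tag{4}
$$

By (3), the features $Z$ nearly identify the block. It remains to compare the conditional laws of $U$ given $Z$ within each block.

Choose a reference group $r=r(J)$ in each block $J$. Write $B^\top\Sigma_gB=L_gL_g^\top$, with $L_g$ lower triangular with positive diagonal, and put $\xi_g(z)=L_g^{-1}(z-B^\top\mu_g)$. In group $g$ we have $(U\mid Z=z)\sim\mathcal N\{m_g(z),S_g\}$ with $m_g$ affine. Define a vector $a_g$ and a matrix $M_g$ by

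$$
m_g(z)-m_r(z)=a_g+M_g\,\xi_g(z),\qquad g\in J.\tag{5}
$$

In particular $a_r=0$ and $M_r=0$. For $w\in\mathbb R^{p-d}$, put $\beta^J(w)=(M_g^\top w)_{g\in J}$.

### 2.3 Projection Algorithm

Set

$$
\theta=\frac{\eta}{5},\qquad \gamma=\frac{\theta^2}{1000\rho},\qquad i_0=\lceil200\rho\log G\rceil,\qquad t_0=\Big\lceil\frac{2\log G}{\gamma}\Big\rceil .
$$

A *run* starts from the empty basis and performs at most $t_0$ rounds of the following form.

1. **Partition.** Simulate $\widehat A$ and compute the blocks of Proposition 2.2.

2. **Compare conditional covariances.** If there are a block $J$, a group $g\in J$ and a vector $w$ with $|w^\top(S_g-S_r)w|>\theta\,w^\top S_rw$, append $B'w$ to $B$ and end the round.

3. **Compare regressions.** For each block, initialize $\mathcal V_J=\{w:w^\top a_g=0\text{ for all }g\in J\}$. For $i=1,\dots,i_0$, search for a block $J_i$ and a vector $w_i\in\mathcal V_{J_i}$ such that
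$$
w_i^\top S_{r(J_i)}w_i=1,\qquad \max_{g\in J_i}\|M_g^\top w_i\|>\theta .
$$
If there is none, go to Step 4. Otherwise shrink $\mathcal V_{J_i}$ by imposing the linear constraint $\widehat{\mathcal E}_{J_i}\{\beta^{J_i}(w),\beta^{J_i}(w_i)\}=0$. If all $i_0$ searches succeed, choose $i$ uniformly at random, append $B'w_i$ to $B$ and end the round.

4. **Stop.** Let $\mathcal W_J$ be the $S_{r(J)}$-orthogonal complement of $\mathcal V_J$, and let $\mathcal W=\sum_J\mathcal W_J$. Append a basis of $B'\mathcal W$ to $B$, and output the resulting matrix $\Psi$.

If a run does not reach Step 4, we start an independent one. After $\lceil\log_2(2/\delta)\rceil$ unsuccessful runs we output the empty basis. The simulation size $N$ is specified in Appendix A.3.

The searches in Steps 2 and 3 are generalized eigenvalue problems. When all covariances are equal, the algorithm stops in its first round and returns a subspace of Fisher's discriminant space.

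## 3 Theoretical Results

Normality is the only distributional assumption in this section. Running time is counted in real arithmetic, with elementary functions, eigendecompositions and random draws available.

**Theorem 1.** *The algorithm runs in time polynomial in $p$, $G$, $1/\eta$, $1/\varepsilon$ and $\log(1/\delta)$. Its output $\Psi$ has at most*

$$
C_0\,\frac{G\log G}{\eta^2\varepsilon^2}
$$

*columns. With probability at least $1-\delta$, there is an $\eta$-perturbation that leaves the law of $(Y,\Psi^\top X)$ unchanged and whose Bayes error $\widetilde R^*$ satisfies*

$$
\widetilde R^*\le R(h_\Psi)\le\widetilde R^*+\varepsilon .
$$

*In particular, $R(h_\Psi)\le R^*_\eta+\varepsilon$.*

Thus every multi-group normal model lies close to one for which an approximate Fisher reduction holds.

The proof shows that each round that does not stop gains, on average, at least $\gamma$ units of information about $Y$, out of a total of at most $\log G$. The main difficulty is Step 3. Two groups may have very different regressions that nearly agree wherever the groups overlap, so a large discrepancy need not be informative. A transportation argument shows that at most half of the $i_0$ candidates can fail in this way.

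The next result shows that the dimension cannot be improved, even by a logarithm.

**Theorem 2.** *For every $G$ and $\eta$ there is a model with $R^*_\eta\le1/8$ in which every $B$ with $R(h_B)\le1/4$ has at least $G\log G/(96\eta^2)$ columns.*

**Corollary 1.** *Let $d(G,\eta,\varepsilon)$ be the least $d$ such that every $G$-group model, in every dimension, has a basis $B$ with at most $d$ columns and $R(h_B)\le R^*_\eta+\varepsilon$. For $\varepsilon\le1/8$,*

$$
\frac1{96}\,\frac{G\log G}{\eta^2}\ \le\ d(G,\eta,\varepsilon)\ \le\ \frac{C_0}{\varepsilon^2}\,\frac{G\log G}{\eta^2}.
$$

The groups in Theorem 2 have equal means, so the MGQDA basis is zero in that model. A basis built from mean differences therefore cannot have the guarantee of Theorem 1.

Theorem 1 also yields comparisons in which no perturbation appears, and both sides are evaluated under the true model.

**Theorem 3.** *Fix an integer $k\ge2$, and put $\ell=\log(G/\varepsilon)$.*

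*(i) Take $\eta=\varepsilon/(10\log k)$, so that $\Psi$ has $\mathcal O(\varepsilon^{-4}G\log G\log^2k)$ columns. With probability at least $1-\delta$,*

$$
R(h_\Psi)\le P(X\notin K_Y)+2\varepsilon
$$

*simultaneously for all disjoint sets $K_1,\dots,K_G$ that are each an intersection of at most $k$ half-spaces.*

*(ii) Take $\eta=\varepsilon/\{4\sqrt{\ell(k+\ell)}\}$, so that $\Psi$ has $\mathcal O\{\varepsilon^{-4}\ell(k+\ell)\,G\log G\}$ columns. For each pair of groups, consider any two-group rule that depends on at most $k$ linear features, which may vary with the pair. Let $e_{gl}$ be the probability, in group $g$, that the rule for $\{g,l\}$ selects $l$. With probability at least $1-\delta$, simultaneously for all such families of rules,*

$$
R(h_\Psi)\le\sum_g\pi_g\sum_{l\ne g}e_{gl}+4\varepsilon .
$$

In part (i), one may take $K_g$ to be the set on which group $g$ wins all of its $G-1$ linear comparisons, for instance those given by pairwise Anderson–Bahadur rules. These comparisons may use $\binom G2$ linearly independent directions. A single projection of dimension $\mathcal O(\varepsilon^{-4}G\log^3G)$ matches all such rules at once. Part (ii) with $k=2$ covers the pairwise use of the rule of Gaynanova and Wang (2019).

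**Remark 1.** Even against linear pairwise comparisons, order $G$ directions can be necessary; see Appendix A.5. The dependence on $G$ in these two applications is therefore optimal up to logarithmic factors.

Finally, suppose that the parameters are estimated from $n$ independent observations. Let $\widehat S$ be any set of at most $s$ variables, possibly selected from the same data, for example by the MGQDA penalty. Let $R^*_\eta(\widehat S)$ be the benchmark for the true model restricted to these variables. Run the algorithm, with $\eta/2$ in place of $\eta$, on the sample proportions, means and covariances of these variables. Let $\widehat h$ be the resulting plug-in version of (1).

**Theorem 4.** *Let $1\le s\le p$, and suppose that*

$$
n\min_g\pi_g\ \ge\ C_1\,\frac{G\log G}{\eta^2\varepsilon^4}\Big\{s\log\frac{ep}{s}+\log\frac G\delta\Big\}.
$$

*Then $R(\widehat h)\le R^*_\eta(\widehat S)+2\varepsilon$ with probability at least $1-2\delta$. If $S$ is any set for which $Y$ and $X$ are conditionally independent given $X_S$, then $R^*_\eta(S)\le R^*_\eta$.*

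Without variable selection we have $s=p$, and the sample size is linear in $p$, although each covariance matrix has order $p^2$ free parameters.

## 4 Discussion

Unequal covariances raise the worst-case dimension of discriminant analysis from $G-1$ to order $\eta^{-2}G\log G$, once variances are resolved to relative accuracy $\eta$. A quadratic number of directions is not needed for this purpose.

The results have several limits. The constants have not been optimized, and we report no numerical study. The dependence on $\varepsilon$ is not shown to be sharp. Theorem 3 counts an error whenever the true group loses a comparison, so it does not cover the additional successes of majority voting. Nor does it assert that $h_\Psi$ dominates the MGQDA rule in every model. Finally, Theorem 4 takes the variable selection as given, and its dependence on $G$ may be improvable.

## Appendix

### A.1 Proofs of the Propositions

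Suppose that $(1-\tau)\Sigma\preceq\Sigma'\preceq(1+\tau)\Sigma$ in dimension $d$, with $0\le\tau\le1/2$. Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$ give

$$
\mathrm{TV}\{\mathcal N(\mu',\Sigma'),\mathcal N(\mu,\Sigma)\}\le\tfrac12\big\{d\tau^2+\|\Sigma^{-1/2}(\mu'-\mu)\|^2\big\}^{1/2}.\tag{6}
$$

**Proof of Proposition 2.1.** Condition (2) is inherited by the covariances of $B^\top X$. By (6), the fixed rule $h_B$ has error at most $R(h_B)+\eta\sqrt d/2$ in every $\eta$-perturbation. The Bayes error of the perturbation is no larger. ∎

**Proof of Proposition 2.2.** Put $v_g=1+G\sum_l\widehat A_{gl}$ and $v(S)=\sum_{g\in S}v_g$. Then $v_g\ge1$ and $\sum_gv_g=2G$. Let $\kappa=\varepsilon/(56G)$. Call a split of a block into nonempty parts $S,S'$ with $v(S)\le v(S')$ *cheap* if

$$
\widehat A(S,S'):=\sum_{g\in S,\,l\in S'}\widehat A_{gl}\le\kappa\,v(S)^{3/4}.
$$

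We first show that any sequence of cheap splits, starting from a single block, satisfies (3). At each split, charge $\kappa v_gv(S)^{-1/4}$ to each $g$ in the smaller part $S$. These charges cover $\widehat A(S,S')$. Between successive charges to $g$, the volume $v(S)$ at least halves, and it is always at least one. The total charge to $g$ is therefore at most $\kappa v_g\sum_{j\ge0}2^{-j/4}\le7\kappa v_g$. Counting ordered pairs, the left side of (3) is at most $28\kappa G=\varepsilon/2$.

Next let $x$ be real-valued on a block $J$, and suppose that no split of $J$ at a threshold of $x$ is cheap. We show that $x$ satisfies (4). Subtract a weighted median, so that $\{x>0\}$ and $\{x<0\}$ each have volume at most $v(J)/2$. Put $S_t=\{g\in J:x_g>t\}$ and $u_g=v(\{l\in J:x_l\ge x_g\})$. Since $v(S_t)\ge u_g$ whenever $g\in S_t$,

$$
\begin{aligned}
\kappa\max_Jx&\le\int_0^{\max_J x}\frac{\widehat A(S_t,J\setminus S_t)}{v(S_t)^{3/4}}\,dt
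\le\sum_{g,l\in J}\widehat A_{gl}|x_g-x_l|\,u_g^{-3/4}\\
&\le\widehat{\mathcal E}_J(x)^{1/2}\Big(\frac1G\sum_{g\in J}v_gu_g^{-3/2}\Big)^{1/2}.
\end{aligned}
$$

Ordering the groups by decreasing $x_g$ shows that $\sum_gv_gu_g^{-3/2}\le1+\int_1^\infty u^{-3/2}du=3$. The same argument applies to $-x$. Hence

$$
(\max_Jx-\min_Jx)^2\le\frac{12}{G\kappa^2}\,\widehat{\mathcal E}_J(x)\le\rho\,\widehat{\mathcal E}_J(x).
$$

To construct the partition, test whether $\rho\,\widehat{\mathcal E}_J(x)-(x_g-x_l)^2$ is a positive semidefinite form, for each current block and each pair in it. If a test fails, it produces a violating $x$. One of the threshold splits of this $x$ is cheap, and we perform it. After at most $G-1$ splits, (4) holds for all real-valued $x$. Summing over coordinates, for each fixed pair $g,l$, extends it to Hilbert spaces. ∎

### A.2 Auxiliary Lemmas

Fix a round. Call it *accurate* if $\sum_{g,l}|\widehat A_{gl}-A_{gl}|\le1/(2\rho)$. Let $J(g)$ denote the block containing $g$. In an accurate round, (3) and (4) give

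$$
P\{J(Y)\ne J(Y')\}\le\varepsilon,\qquad \mathcal E_J(x)\ge\tfrac12\widehat{\mathcal E}_J(x)\quad\text{for all }J,x.\tag{7}
$$

Here and in the lemmas, probabilities involving $(X,Y,Y')$ are computed with the algorithm's choices held fixed.

The first lemma shows that the standardized versions of $Z$ in two confused groups are close to a common normal vector. The bound does not depend on the dimension of $Z$.

**Lemma 1.** *There is a random vector $T\sim\mathcal N(0,I_d)$, independent of $(Y,Y')$, such that $(Y,Y',Z,T)$ and $(Y',Y,Z,T)$ have the same law and*

$$
E\|\xi_Y(Z)-T\|^2\le2\log G .
$$

*Proof.* Let $P_g$ be the law of $Z$ given $Y=g$, and let $\nu_{gl}=\nu_{lg}$ be its law given $(Y,Y')=(g,l)$. Then

$$
0<\frac{d\nu_{gl}}{dP_g}(z)=\frac{\pi_g\,P(Y=l\mid Z=z)}{A_{gl}}\le\frac{\pi_g}{A_{gl}}.\tag{8}
$$

On the event $(Y,Y')=(g,l)$, define $T$ by the Knothe–Rosenblatt transformation

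$$
T_j=\Phi^{-1}\{F^{gl}_j(Z_j\mid Z_1,\dots,Z_{j-1})\}.
$$

Here $F_j^{gl}$ is the conditional distribution function under $\nu_{gl}$, and $\Phi$ is the standard normal distribution function. Given $(Y,Y')$, the vector $T$ is standard normal. The construction is symmetric in $g,l$. This proves the distributional claims.

We use the one-dimensional inequality of Talagrand (1996): under the monotone coupling of a law $\lambda$ with $\mathcal N(0,1)$, the mean squared difference is at most $2\,\mathrm{KL}\{\lambda\,\|\,\mathcal N(0,1)\}$.

Fix $g,l$ and $Z_1,\dots,Z_{j-1}$. Because $L_g$ is lower triangular with positive diagonal, the $j$th coordinate of $\xi_g(Z)$ is an increasing affine function of $Z_j$. This function sends the conditional law of $Z_j$ under $P_g$ to $\mathcal N(0,1)$. The variable $T_j$ is also increasing in $Z_j$. Talagrand's inequality therefore bounds the conditional mean of $\{\xi_g(Z)_j-T_j\}^2$ by twice the divergence between the conditional laws of $Z_j$ under $\nu_{gl}$ and $P_g$. Summing over $j$ by the chain rule gives

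$$
E\{\|\xi_g(Z)-T\|^2\mid Y=g,Y'=l\}\le2\,\mathrm{KL}(\nu_{gl}\,\|\,P_g).
$$

By (8), the average of the right side is at most $2\sum_{g,l}A_{gl}\log(\pi_g/A_{gl})=2\mathsf H(Y'\mid Y)\le2\log G$. ∎

**Lemma 2.** *Suppose that an accurate round appends $B'w$ in Step 2 or Step 3. Then $\mathsf I(Y;w^\top U\mid Z)\ge\gamma$, where in Step 3 the left side is averaged over the random index.*

*Proof.* For densities $f_g$, weights $\lambda_g$ summing to one and $\bar f=\sum_g\lambda_gf_g$,

$$
\sum_g\lambda_g\mathrm{KL}(f_g\|\bar f)\ge\sum_g\lambda_g\|f_g^{1/2}-\bar f^{1/2}\|^2\ge\frac12\sum_{g,l}\lambda_g\lambda_l\|f_g^{1/2}-f_l^{1/2}\|^2,
$$

where the norms are in $L^2(\mathbb R)$. Apply this conditionally on $Z$ to the normal densities of $w^\top U$. With $\sigma_g^2=w^\top S_gw$ and $\Delta=w^\top\{m_Y(Z)-m_{Y'}(Z)\}$, we obtain

$$
\mathsf I_w:=\mathsf I(Y;w^\top U\mid Z)\ \ge\ E\left[1-\Big(\frac{2\sigma_Y\sigma_{Y'}}{\sigma_Y^2+\sigma_{Y'}^2}\Big)^{1/2}\exp\Big\{-\frac{\Delta^2}{4(\sigma_Y^2+\sigma_{Y'}^2)}\Big\}\right].\tag{9}
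$$

*A direction from Step 2.* Let $J$ and $g$ be the block and group found there. For $l\in J$, let $x_l$ be the square root of the $\mathcal N(0,\sigma_l^2)$ density. Replace the exponential in (9) by one, and use (7) and (4). This gives

$$
\mathsf I_w\ge\tfrac12\mathcal E_J(x)\ge\|x_g-x_r\|^2/(4\rho).
$$

Put $t=\sigma_g^2/\sigma_r^2$, so that $|t-1|>\theta$. The inner product $b=\langle x_g,x_r\rangle$ satisfies

$$
1-b^4=\Big(\frac{t-1}{t+1}\Big)^2\ge\frac{\theta^2}{9}.
$$

Hence $\|x_g-x_r\|^2=2(1-b)\ge(1-b^4)/2\ge\theta^2/18$, and $\mathsf I_w\ge\theta^2/(72\rho)\ge\gamma$.

*A direction from Step 3.* Consider arrays $\beta=(\beta_1,\dots,\beta_G)$ of vectors in $\mathbb R^d$ that vanish at every reference group. Put $\widehat{\mathcal E}=\sum_J\widehat{\mathcal E}_J$. By (4),

$$
\|\beta_g\|^2\le\rho\,\widehat{\mathcal E}(\beta)\quad\text{for every }g,\tag{10}
$$

so $\widehat{\mathcal E}$ defines an inner product on these arrays.

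Let $\beta^i$ be $\beta^{J_i}(w_i)$, extended by zero outside $J_i$. The arrays $\beta^1,\dots,\beta^{i_0}$ are nonzero and orthogonal. For arrays from the same block, this follows from the constraints in Step 3. For arrays from different blocks it is automatic. By (10), the functional $\beta\mapsto u^\top\beta_g$ has squared norm at most $\rho\|u\|^2$. Bessel's inequality gives

$$
\sum_{i=1}^{i_0}\frac{(u^\top\beta^i_g)^2}{\widehat{\mathcal E}(\beta^i)}\le\rho\|u\|^2\qquad\text{for all }g\text{ and }u\in\mathbb R^d .
$$

Take $g=Y$ and $u=\xi_Y(Z)-T$, and put $Q(\beta)=E\big([\beta_Y^\top\{\xi_Y(Z)-T\}]^2\big)$. Lemma 1 yields

$$
\sum_{i=1}^{i_0}\frac{Q(\beta^i)}{\widehat{\mathcal E}(\beta^i)}\le2\rho\log G\le\frac{i_0}{100}.
$$

Thus at least half of the indices satisfy $Q(\beta^i)\le\widehat{\mathcal E}(\beta^i)/50$.

Fix such an index, and write $J=J_i$ and $w=w_i$. Choose $c\in(0,1)$ so that $\beta=c\beta^i$ has $\max_g\|\beta_g\|=\theta$. By (7) and (10),

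$$
Q(\beta)\le\mathcal E_J(\beta)/25,\qquad \mathcal E_J(\beta)\ge\theta^2/(2\rho).\tag{11}
$$

Let $\chi$ be the indicator that both $Y$ and $Y'$ belong to $J$, and let $\psi(t)=\min(t^2,1)$. Step 2 found no violation, so $\sigma_g^2\le1+\theta\le2$ for $g\in J$. Hence (9) gives

$$
\mathsf I_w\ge E\{\chi(1-e^{-\Delta^2/16})\}\ge E\{\chi\psi(\Delta)\}/17.\tag{12}
$$

Since $w^\top a_g=0$ for $g\in J$, equation (5) shows that when $\chi=1$,

$$
(\beta_Y-\beta_{Y'})^\top T=c\Delta-\beta_Y^\top\{\xi_Y(Z)-T\}+\beta_{Y'}^\top\{\xi_{Y'}(Z)-T\}.
$$

We have $\psi(x+y+z)\le3\{\psi(x)+y^2+z^2\}$ and $\psi(c\Delta)\le\psi(\Delta)$. Together with (12) and the symmetry in Lemma 1, these give

$$
E\big[\chi\,\psi\{(\beta_Y-\beta_{Y'})^\top T\}\big]\le51\,\mathsf I_w+6Q(\beta).\tag{13}
$$

Given $(Y,Y')$, the argument of $\psi$ on the left is centered normal with standard deviation $\|\beta_Y-\beta_{Y'}\|\le2\theta\le1$. For $0\le b\le1$ and $\zeta\sim\mathcal N(0,1)$,

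$$
E\psi(b\zeta)\ge b^2E\psi(\zeta)=b^2\big\{1-\sqrt{2/(\pi e)}\big\}\ge b^2/2 .
$$

The left side of (13) is therefore at least $\mathcal E_J(\beta)/2$. By (11),

$$
51\,\mathsf I_w\ge\mathcal E_J(\beta)/4\ge\theta^2/(8\rho).
$$

This holds for at least half of the indices, and information is nonnegative. The average of $\mathsf I_w$ is thus at least $\theta^2/(816\rho)\ge\gamma$. ∎

**Lemma 3.** *If an accurate round reaches Step 4, then an $\eta$-perturbation with the properties in Theorem 1 exists.*

*Proof.* Fix a block $J$ with reference group $r$. Let the columns of $(F_1,F_2)$ be an $S_r$-orthonormal basis of $\mathbb R^{p-d}$, with $F_1$ spanning $\mathcal W$. Since $\mathcal W\supseteq\mathcal W_J$, the columns of $F_2$ lie in $\mathcal V_J$. The last search in Step 3 failed, so

$$
F_2^\top a_g=0,\qquad\|M_g^\top F_2\|\le\theta\qquad(g\in J).\tag{14}
$$

Put $U_j=F_j^\top\{U-m_r(Z)\}$ for $j=1,2$. Then $(Z,U_1,U_2)$ is an invertible affine image of $X$, and $(Z,U_1)$ is an invertible affine image of $\Psi^\top X$. Both maps depend only on the block.

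In group $g\in J$ we have

$$
U_1=F_1^\top(a_g+M_g\xi)+\zeta_1,\qquad U_2=F_2^\top M_g\xi+\zeta_2 .
$$

Here $\xi=\xi_g(Z)$ is standard normal and independent of $(\zeta_1,\zeta_2)\sim\mathcal N(0,\bar S)$. Step 2 ensures that $\|\bar S-I\|\le\theta$.

Define the perturbed law of group $g$ by keeping the law of $(Z,U_1)$ and making $U_2$ an independent standard normal vector. This is a nondegenerate normal law. It has the original mean and the original marginal law of $\Psi^\top X$.

We verify (2). Both $\xi$ and $\zeta_1$ are affine functions of $(Z,U_1)$. Every linear function of $X$ can be written, up to an additive constant, as $\alpha^\top\xi+u^\top\zeta_1+b^\top U_2$. Its original and perturbed variances are

$$
V=\|\alpha+M_g^\top F_2b\|^2+\binom ub^{\!\top}\bar S\binom ub,\qquad
\widetilde V=\|\alpha\|^2+u^\top\bar S_{11}u+\|b\|^2 .
$$

Put $V_0=\|\alpha\|^2+\|u\|^2+\|b\|^2$. By (14), $|V-V_0|\le(2\theta+\theta^2)V_0$, and also $|\widetilde V-V_0|\le\theta V_0$. Since $\theta\le1/10$,

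$$
|\widetilde V-V|\le\frac{3.1\,\theta}{0.79}\,V\le\eta V .
$$

This proves (2).

It remains to compare the errors. A perturbed observation can be generated as

$$
\widetilde X=H_{J(Y)}(\Psi^\top X,\zeta),
$$

where $H_J$ is an affine map for each block and $\zeta$ is a standard normal vector independent of $(X,Y,Y')$. Using the same $\zeta$, put $X'=H_{J(Y')}(\Psi^\top X,\zeta)$. The features $\Psi^\top X$ include $Z$, so $X'$ is a randomized function of $\Psi^\top X$ alone. By (7), $P(X'\ne\widetilde X)\le\varepsilon$. If $\widetilde h$ is the Bayes rule of the perturbed model, then

$$
R(h_\Psi)\le P\{\widetilde h(X')\ne Y\}\le\widetilde R^*+\varepsilon .
$$

Finally, $h_\Psi$ has the same error in both models, so $\widetilde R^*\le R(h_\Psi)$. ∎

### A.3 Proof of Theorem 1

There are at most $t_1=t_0\lceil\log_2(2/\delta)\rceil$ rounds in total. Apply Hoeffding's inequality to each of the $2^{G^2}$ sets of label pairs. A simulation size $N=\mathcal O[\rho^2\{G^2+\log(t_1/\delta)\}]$ then makes all rounds accurate with probability at least $1-\delta/2$.

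Within one run, the chain rule shows that the gains $\mathsf I(Y;w^\top U\mid Z)$ sum to at most $\mathsf H(Y)\le\log G$. This holds for every realization of the algorithm's choices. Taking expectations and using Lemma 2,

$$
\gamma\sum_{t=1}^{t_0}P(\text{round }t\text{ occurs, is accurate and does not stop})\le\log G .
$$

The probability that a run consists of $t_0$ accurate rounds, none of which stops, is therefore at most $\log G/(\gamma t_0)\le1/2$. The probability that this happens in every run is at most $\delta/2$. Hence, with probability at least $1-\delta$, the algorithm stops in an accurate round, and Lemma 3 applies.

Before Step 4 the basis has at most $t_0$ columns. The codimensions of the spaces $\mathcal V_J$ sum to at most $G+i_0$. Thus $\Psi$ has at most

$$
t_0+G+i_0=\mathcal O(\eta^{-2}\varepsilon^{-2}G\log G)
$$

columns. Each round involves polynomially many simulations and eigenvalue problems of polynomial size. ∎

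### A.4 Proofs of Theorem 2 and Corollary 1

Take equal priors, zero means and $p=Gk$. Let $\Pi_g$ be the projector onto the $g$th set of $k$ consecutive coordinates, and put $\Sigma_g=I+8\eta\Pi_g$.

Consider group $g$ in any $\eta$-perturbation. Since $(1-\eta)(1+8\eta)\ge1+3\eta$, the variable $\|\Pi_gX\|^2$ is stochastically at least $(1+3\eta)\chi^2_k$. For $l\ne g$, the variable $\|\Pi_lX\|^2$ is stochastically at most $(1+\eta)\chi_k^2$. Compare each with $(1+2\eta)k$ and take a union bound. For $k$ large enough, the rule $\arg\max_l\|\Pi_lX\|$ has error at most $1/8$ in every perturbation. Thus $R^*_\eta\le1/8$.

Let $B$ have $d$ columns, which we may take to be orthonormal. The eigenvalues of $B^\top\Pi_gB$ lie in $[0,1]$, and $x-\log(1+x)\le x^2/2$ for $x\ge0$. Hence

$$
\mathsf I(Y;B^\top X)\le\frac1G\sum_g\mathrm{KL}\{\mathcal N(0,B^\top\Sigma_gB)\,\|\,\mathcal N(0,I_d)\}
\le\frac{16\eta^2}{G}\sum_g\mathrm{Tr}(B^\top\Pi_gB)=\frac{16\eta^2d}{G}.
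$$

If $R(h_B)\le1/4$, Fano's inequality gives

$$
\mathsf I(Y;B^\top X)\ge\log G-0.563-\tfrac14\log(G-1)\ge\tfrac16\log G .
$$

The last inequality is checked directly for $G=2$. For $G\ge3$ it follows from $\tfrac7{12}\log3>0.563$. This proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. ∎

### A.5 Proofs of Theorem 3 and Remark 1

**Part (i).** We show that if $K$ is an intersection of at most $k$ half-spaces and $\widetilde\Sigma,\Sigma$ satisfy (2), then

$$
\big|\mathcal N(\mu,\widetilde\Sigma)(K)-\mathcal N(\mu,\Sigma)(K)\big|\le10\eta\log k.\tag{15}
$$

Related Gaussian comparisons appear in Fang and Koike (2021). We use Nazarov's inequality (Nazarov, 2003; see Chernozhukov, Chetverikov and Kato, 2017, Lemma 1 and its proof). If $\varphi$ is the standard normal density and $s_F=\int_F\varphi\,d\sigma$ is the Gaussian surface measure of a facet $F$ of such a polyhedron, then

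$$
\sum_Fs_F\le\sqrt{2\log k}+2 .
$$

We may assume that $K$ has nonempty interior. For $t\in[0,1]$, put

$$
\Sigma_t=\Sigma+t(\widetilde\Sigma-\Sigma),\qquad
\Lambda=\Sigma_t^{-1/2}(\widetilde\Sigma-\Sigma)\Sigma_t^{-1/2},\qquad
K_t=\Sigma_t^{-1/2}(K-\mu).
$$

Then $\|\Lambda\|\le2\eta$. Differentiating the density and applying the divergence theorem gives

$$
\frac d{dt}\mathcal N(\mu,\Sigma_t)(K)=\frac12\int_{K_t}(x^\top\Lambda x-\mathrm{Tr}\,\Lambda)\varphi(x)\,dx=-\frac12\sum_Fs_F\,n_F^\top\Lambda b_F .
$$

The sum is over the facets of $K_t$. The vector $n_F$ is the outer unit normal, and $b_F=s_F^{-1}\int_Fx\varphi\,d\sigma$.

A set of standard Gaussian measure $q$ has a barycenter $b$ with $\|b\|^2\le2\log(1/q)$, because Jensen's inequality gives $e^{u^\top b}\le e^{\|u\|^2/2}/q$ for every $u$. Suppose that the hyperplane of $F$ is at distance $t_F$ from the origin, and that $F$ has Gaussian measure $q_F$ within this hyperplane. Then $s_F=(2\pi)^{-1/2}e^{-t_F^2/2}q_F$, and

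$$
\|b_F\|^2\le t_F^2+2\log(1/q_F)\le2\log(1/s_F).
$$

The derivative is thus at most $\eta\sum_Fs_F\sqrt{2\log(1/s_F)}$ in absolute value. Facets with $s_F\ge k^{-2}$ contribute at most $2\sqrt{\log k}\,(\sqrt{2\log k}+2)$ to this sum. Each other facet contributes at most $\sqrt{s_F}\le1/k$. For $k\ge2$ the total is at most $10\log k$, which proves (15).

A rule that assigns $K_g$ to group $g$ therefore has error at most $P(X\notin K_Y)+\varepsilon$ in every $\eta$-perturbation. This bounds $R^*_\eta$, and Theorem 1 completes the proof.

**Part (ii).** Put $a=2\ell/\varepsilon$, so that $a>1$ and $a\eta\le1/2$. For $|x|\le\eta$, let $f$ be the density of $\mathcal N(0,1+x)$ with respect to $\mathcal N(0,1)$. Under the latter law,

$$
\log Ef^a=-\frac{a-1}2\log(1+x)-\frac12\log\{1-(a-1)x\}\le\frac{a^2\eta^2}{2}.
$$

Let $\widetilde e_{gl}$ be the value of $e_{gl}$ in an $\eta$-perturbation. Simultaneously diagonalize the two covariance matrices, in group $g$, of the at most $k$ features used for the pair. Hölder's inequality gives

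$$
\widetilde e_{gl}\le e_{gl}^{1-1/a}\exp\Big(\frac{ka\eta^2}2\Big)\le\Big(e_{gl}+\frac\varepsilon G\Big)\exp\Big(\frac\ell a+\frac{ka\eta^2}2\Big)\le(1+\varepsilon)\Big(e_{gl}+\frac\varepsilon G\Big).
$$

The last step uses $\ell/a+ka\eta^2/2\le9\varepsilon/16$.

Put $\bar e=\sum_g\pi_g\sum_{l\ne g}e_{gl}$. We may assume that $\bar e\le1$. Consider the rule that selects a group winning all of its comparisons, whenever there is one. Its perturbed error is at most $(1+\varepsilon)(\bar e+\varepsilon)\le\bar e+3\varepsilon$. This bounds $R^*_\eta$, and Theorem 1 completes the proof. ∎

**Remark 1.** Take $G=2q$ equally likely groups $(j,\pm)$, $j=1,\dots,q$, with independent coordinates $X_0,\dots,X_q$. In group $(j,\pm)$, let $X_0\sim\mathcal N(aj,1)$ and $X_j\sim\mathcal N(\pm a,1)$, and let the other coordinates be $\mathcal N(0,b)$. For large $a$, thresholds on single coordinates make the sum of all pairwise errors arbitrarily small, whatever the value of $b$.

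Given a subspace of dimension $d$, call $j$ *covered* if the subspace contains a vector $v$ with $v_j^2>q\sum_{i\ne0,j}v_i^2$. Choose one such vector for each covered index. On the covered coordinates they form a strictly diagonally dominant matrix, so at most $d$ indices are covered. If $j$ is not covered, the projected Mahalanobis distance between $(j,+)$ and $(j,-)$ is at most $2a\sqrt{q/b}$. As $b\to\infty$, every projection of dimension $d$ therefore has error at least $(1-d/q)/2-o(1)$. ∎

### A.6 Proof of Theorem 4

We may take $C_0\ge1$. Put $D=4C_0\eta^{-2}\varepsilon^{-2}G\log G$, which bounds the output dimension, and put $\tau=\varepsilon/(8\sqrt D)\le\eta/4$.

For $n_g$ standard normal observations in $\mathbb R^s$ and $n_g\ge s+t$, the sample mean and the deviation of the sample covariance from $I$ both have norm $\mathcal O\{\sqrt{(s+t)/n_g}\}$, except with probability $\mathcal O(e^{-t})$ (Vershynin, 2018, Theorems 3.1.1 and 4.6.1). Take a union bound over the groups and over the at most $(ep/s)^s$ sets of $s$ variables. Combine it with the usual multinomial bounds on the group sizes. If $C_1$ is large enough, then with probability at least $1-\delta$ we have $\sum_g|\widehat\pi_g-\pi_g|\le\varepsilon/8$ and

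$$
(1-\tau)\Sigma_{g,SS}\preceq\widehat\Sigma_{g,SS}\preceq(1+\tau)\Sigma_{g,SS},\qquad
\|\Sigma_{g,SS}^{-1/2}(\bar X_g-\mu_g)_S\|\le\tau\tag{16}
$$

for all $g$ and all $S$ with $|S|\le s$. We work on this event and restrict all models to $\widehat S$.

The inequalities (16) are inherited by every linear projection, including a data-dependent one. The rule $\widehat h$ uses at most $D$ features. By (6), its true error exceeds its error under the fitted model by at most $\varepsilon/4$.

By Theorem 1, except with probability $\delta$, its fitted error is at most $\varepsilon$ plus the Bayes error of a model $(\widehat\pi_g,\bar X_g,\widetilde\Sigma_g)$ that is an $\eta/2$-perturbation of the fitted one. Since $\tau\le\eta/4$, the matrices $\widetilde\Sigma_g$ satisfy (2) relative to the true covariances. Replace $\widehat\pi_g$ and $\bar X_g$ by $\pi_g$ and $\mu_g$. By (6) with equal covariances, this changes the Bayes error by at most $\varepsilon/8+\tau\le\varepsilon/4$. The resulting model is an $\eta$-perturbation of the true restricted model. Hence $R(\widehat h)\le R^*_\eta(\widehat S)+2\varepsilon$.

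Finally, suppose that $Y$ and $X$ are conditionally independent given $X_S$. The remaining variables then have the same normal conditional law given $X_S$ in every group. Extend any $\eta$-perturbation on $S$ by this conditional law. The result is an $\eta$-perturbation of the full model with the same Bayes error. Thus $R^*_\eta(S)\le R^*_\eta$. ∎

## References

Alev, V. L., N. Anari, L. C. Lau, and S. Oveis Gharan (2018). Graph clustering using effective resistance. *Innovations in Theoretical Computer Science*. arXiv:1711.06530.

Anderson, P., M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

Anderson, T. W. and R. R. Bahadur (1962). Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics 33*, 420–431.

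Chen, B. and J. Kortje (2024). Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Cook, R. D. and S. Weisberg (1991). Comment on "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association 86*, 328–332.

Fang, X. and Y. Koike (2021). High-dimensional central limit theorems by Stein's method. *Annals of Applied Probability 31*, 1660–1686.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Annals of Eugenics 7*, 179–188.

Gaynanova, I. and T. Wang (2019). Sparse quadratic classification rules via linear dimension reduction. *Journal of Multivariate Analysis 169*, 278–299.

Guseman, L. F., B. C. Peters, and H. F. Walker (1975). On minimizing the probability of misclassification for linear feature selection. *Annals of Statistics 3*, 661–668.

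Hofmeyr, D. P., F. Kamper, and M. C. Melonas (2020). Optimal projections for Gaussian discriminants. arXiv:2004.03294.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics 36*, 1753–1758.

Loog, M. and R. P. W. Duin (2004). Linear dimensionality reduction via a heteroscedastic extension of LDA: the Chernoff criterion. *IEEE Transactions on Pattern Analysis and Machine Intelligence 26*, 732–739.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187.

Peters, B. C., R. Redner, and H. P. Decell (1978). Characterizations of linear sufficient statistics. *Sankhyā A 40*, 303–309.

Rao, C. R. (1948). The utilization of multiple measurements in problems of biological classification. *Journal of the Royal Statistical Society B 10*, 159–203.

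Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis 6*, 587–600.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics 1*, 8–28.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. and T. Wang (2026). Multi-group quadratic discriminant analysis via projection. arXiv:2601.05415.

Wu, R. and N. Hao (2022). Quadratic discriminant analysis by projection. *Journal of Multivariate Analysis 190*, 104987.

Zhu, M. and T. Hastie (2003). Feature extraction for nonparametric discriminant analysis. *Journal of Computational and Graphical Statistics 12*, 101–120.
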